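# A Short Convergence Proof for the Auction-Based Consensus Protocol

Claude

*Autonomous unpublished manuscript*

***Abstract*— We give a short, self-contained proof of a theorem of Wongpiromsarn, You and Xie: on a strongly connected digraph, their auction-based consensus protocol for $n$ agents and $n$ objects, started from zero prices, converges in finite time to a one-to-one assignment within $n\epsilon$ of optimal, where $\epsilon>0$ is the minimum bid increment. The proof rests on one observation: the best bid so far for any object is the last bid of the agent who placed it. It needs no complementary slackness invariant, no auxiliary global state and no external consensus theorem. Under the same assumptions, we also bound the number of rounds in terms of the diameter of the digraph.**

## I. INTRODUCTION

The assignment problem asks for a matching of $n$ agents to $n$ objects with the largest total benefit. It is a basic model of task allocation in multi-agent systems. In applications such as mobile sensor dispatch, it has to be solved by agents that talk only to their neighbors.

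Kuhn's Hungarian method [1] solves the problem centrally. In the auction algorithm of Bertsekas [2], [3], unassigned agents raise object prices by at least $\epsilon$ until all agents are assigned, and the outcome is within $n\epsilon$ of optimal. The auction tolerates outdated prices [4] and even purely private prices [5], as long as some mechanism awards each object to a single bidder.

Such a mechanism can be replaced by consensus. Zavlanos, Spesivtsev and Pappas [6] spread prices through nearest-neighbor updates, and established near-optimality and a bound on the number of iterations. Choi, Brunet and How [7] combined consensus with greedy bids to obtain half of the optimal benefit. Wongpiromsarn, You and Xie [8] proposed the protocol studied here, a close relative of the one in [6]. They proved that on every strongly connected digraph it converges in finite time to an assignment within $n\epsilon$ of optimal. References [6] and [8] are the closest earlier work.

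The difficulty in a network is that agents disagree. Several of them may claim one object, and an agent may be outbid long before it finds out. The proof in [8] deals with this in eight lemmas. It shows by induction that every local view satisfies $\epsilon$-complementary slackness at all times. It then constructs a global price vector and a global assignment, establishes their properties in four lemmas, rules out unbounded prices by contradiction, and appeals to a max-consensus theorem.

In this paper, we reason about the bids themselves. The best bid so far for an object stays in its author's memory and stops that agent from bidding again. Hence, whenever some agent bids, at most $n-1$ objects have received bids before. This one-paragraph count (Lemma 2) replaces Lemmas 3–6 of [8], and the contradiction argument of Lemma 7 there becomes a single inequality. The induction on local views also disappears, because near-optimality involves only the $n$ bids that finally win.

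The surrounding ideas are known. Bounding prices by means of an object without bids, and summing the slackness inequalities, are due to Bertsekas [2], [3]. Naparstek and Leshem [5] count bids agent by agent, and observe that slackness at an agent's own prices implies slackness at the highest prices. Our contribution is the short route to these arguments when there is no agreed assignment during the execution.

Sections II–IV describe the problem, the background and the protocol. Section V contains the proof, followed by a bound on the convergence time, which [8] lists as future work. Section VI applies this bound to sensor dispatch.

## II. THE ASSIGNMENT PROBLEM

We follow the notation of [8]. There are agents $a_1,\ldots,a_n$ and objects $b_1,\ldots,b_n$, and giving $b_j$ to $a_i$ yields a benefit $Q_{i,j}\in\mathbb{R}$. We take $n\ge2$, as the bidding rule refers to a second-best object. Agent $a_i$ receives information from the agents with indices in $\mathcal{N}_i$. The communication digraph $\mathcal{G}$ has an edge $(i,l)$ for each $l\in\mathcal{N}_i$.

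An assignment is a vector $x$ whose entry $x_j$ is the index of the agent given $b_j$, or $0$ if there is none. The set $X$ of one-to-one assignments consists of the permutations of $\{1,\ldots,n\}$. The optimal benefit is

$$L^*=\max_{x\in X}\sum_{j=1}^n Q_{x_j,j},\tag{1}$$

and $x^*$ denotes a maximizer. We fix $\epsilon>0$ and put

$$C=\max_{i,j,k}\,(Q_{i,j}-Q_{i,k}),\qquad m=\lfloor C/\epsilon\rfloor+1.$$

The constants $C$ and $m$ are used only in the analysis.

## III. PRELIMINARIES

### A. The Bidding Rule

Suppose that $a_i$ has to bid at prices $\beta_1,\ldots,\beta_n$. Following [2], it selects an index $j$ that maximizes the profit $Q_{i,j}-\beta_j$, here the smallest such index, and offers for $b_j$ the price

$$q=Q_{i,j}-\max_{k\ne j}\{Q_{i,k}-\beta_k\}+\epsilon.\tag{2}$$

The maximum in (2) is at most $Q_{i,j}-\beta_j$ and at least each of its terms. Therefore

$$\beta_j+\epsilon\;\le\;q\;\le\;\beta_k+Q_{i,j}-Q_{i,k}+\epsilon\qquad\text{for all }k\neq j.\tag{3}$$

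### B. Comparing Records

A *record* is a pair $(q,i)$ consisting of a price and an index. We write $(q,i)\succ(q',i')$ if $q>q'$, or if $q=q'$ and $i<i'$. This is a total order, and maxima of records are taken with respect to it. Thus a maximum selects the highest price and breaks ties in favor of the smallest index.

## IV. AUCTION-BASED CONSENSUS PROTOCOL

At time $t$, agent $a_i$ stores a record $r^i_j[t]=(p^i_j[t],x^i_j[t])$ for each object $b_j$. Initially $r^i_j[0]=(0,0)$. In round $t=0,1,\ldots$, every agent $a_i$ computes its records for time $t+1$ in two steps.

1) *Merge.* For each $j$, it forms the merged record
$$(\beta^i_j[t],\alpha^i_j[t])=\max_{l\in\mathcal{N}_i\cup\{i\}}r^l_j[t].\tag{4}$$

2) *Bid.* If $i$ is an entry of $\alpha^i[t]$, it stores the merged records unchanged. Otherwise it finds $j$ and $q$ by rule (2) at the prices $\beta^i[t]$. It then stores $(q,i)$ for $b_j$ and the merged records for the other objects. We call $(q,i)$ a *bid* for $b_j$, placed by $a_i$ in round $t$.

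This is exactly protocol (8) of [8], with each price written next to its bidder. We say that the protocol *converges in finite time* to prices $p$ and assignment $x$ if $p^i[t]=p$ and $x^i[t]=x$ for all $i$ and all sufficiently large $t$.

Two properties can be read off the definition.

**(P1)** *Records never decrease:* $r^i_j[t]\preceq(\beta^i_j[t],\alpha^i_j[t])\preceq r^i_j[t+1]$. Indeed, the maximum in (4) includes the agent's own record, and a bid raises the price by (3).

**(P2)** *Records come from bids:* every record for $b_j$ that is stored at time $t$, or merged in round $t$, is either $(0,0)$ or a bid for $b_j$ placed before round $t$ by the agent it names. Indeed, merging only copies records.

## V. ANALYSIS

We first show that a one-to-one limit is near optimal, and then that such a limit is reached. The first step looks only at the winning bids.

*Lemma 1:* If the protocol converges in finite time to prices $p$ and an assignment $x\in X$, then $\sum_{j}Q_{x_j,j}\ge L^*-n\epsilon$.

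*Proof:* Fix $i$, and let $j$ satisfy $x_j=i$. By (P2), $(p_j,i)$ is a bid for $b_j$ placed by $a_i$ in some round $t$. By (P1), $\beta^i_k[t]\le p_k$ for all $k$. The upper bound in (3) therefore gives

$$Q_{i,j}-p_j\;\ge\;Q_{i,k}-p_k-\epsilon\tag{5}$$

for $k\ne j$, and (5) is trivial for $k=j$. Choose $k$ with $x^*_k=i$ and sum over $i$. Both $j$ and $k$ run once through $\{1,\ldots,n\}$, so the prices cancel and the claim follows. ■

The next lemma is the key step. It holds for every communication graph.

*Lemma 2:* If $a_i$ bids in round $t$, then some object has received no bid before round $t$.

*Proof:* Consider the bids placed before round $t$. For each object that received any, call the greatest one *leading*. Suppose that $a_l$ placed the leading bid for $b_j$ in round $s<t$. In each of the rounds $s+1,\ldots,t$, the merged record of $a_l$ for $b_j$ is at least this bid by (P1), and at most this bid by (P2). So $a_l$ finds its own index and does not bid in any of these rounds. Hence $l\ne i$, and the leading bid is the last bid of $a_l$ before round $t$. The $n-1$ agents other than $a_i$ have at most $n-1$ such last bids, so at most $n-1$ objects have received a bid. ■

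An object without bids is available at price zero, and this limits the price at which any other object can be preferred to it. Convergence follows.

*Lemma 3:* If $\mathcal{G}$ is strongly connected, then the protocol converges in finite time to some prices $p$ and some assignment $x\in X$.

*Proof:* Suppose that $a_i$ bids for $b_j$ in round $t$. By Lemma 2 and (P2), $\beta^i_k[t]=0$ for some $k$. Since $b_j$ is at least as profitable as $b_k$,

$$\beta^i_j[t]\;\le\;Q_{i,j}-Q_{i,k}\;\le\;C.\tag{6}$$

The price $\beta^i_j$ starts at zero, never decreases, and grows by at least $\epsilon$ after each bid of $a_i$ for $b_j$. So $a_i$ bids for $b_j$ at most $m$ times, and there are at most $n^2m$ bids in all.

By (P2), only finitely many different records ever occur. By (P1), there is thus a time after which no record changes and nobody bids. From then on, (4) gives $r^i_j\succeq r^l_j$ for every edge $(i,l)$ and every $j$. By strong connectivity, all agents hold the same records $(p_j,x_j)$. Since nobody bids, each of the indices $1,\ldots,n$ occurs among the $n$ entries of $x$. Hence $x\in X$. ■

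Lemmas 1 and 3 together prove Theorem 1 of [8].

*Theorem 1:* Let $Q\in\mathbb{R}^{n\times n}$ and $\epsilon>0$, and let $\mathcal{G}$ be a strongly connected digraph. Then the protocol of Section IV converges in finite time to a one-to-one assignment $x$ with

$$\sum_{j=1}^nQ_{x_j,j}\;\ge\;L^*-n\epsilon.$$

Nothing below is needed for Theorem 1. We next note that inequality (6) also controls the convergence time.

*Proposition 1:* If $\mathcal{G}$ is strongly connected and has diameter $D$, then all records in the protocol of Section IV have their final values by time $(2nm+1)D$.

*Proof:* Applying (4) and (P1) along a shortest path from $i$ to $l$ gives

$$(\beta^i_j[t+D-1],\alpha^i_j[t+D-1])\succeq r^l_j[t]\qquad\text{for all }i,l,j,t.\tag{7}$$

Divide the rounds into consecutive blocks of length $D$, numbered from $0$. Suppose that the block starting with round $t$ contains no bid. Then it creates no new record, so by (7), in its last round every agent's merged record for $b_j$ equals $\max_l r^l_j[t]$. All agents store these common records. As none of them bid on seeing these records, nothing changes afterwards.

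It therefore suffices to show that one of the blocks $0,2,\ldots,2nm$ contains no bid. If not, choose one bid from each. Among these $nm+1$ bids, some $m+1$ are for the same object, and they are more than $D$ rounds apart. By (7) and (P1), each of them after the first is based on a merged price at least as high as the price offered in the previous one. By (3), the last is based on a merged price of at least $m\epsilon>C$. This contradicts (6). ■

*Remark 1:* The proof of Theorem 1 also covers delays and changing links (cf. Remarks 4 and 5 of [8]). In round $t$, let each agent merge its own current records with any records that other agents stored at times up to $t$. Properties (P1) and (P2) still hold, and so do Lemmas 1 and 2 and the bound of $n^2m$ bids. Assume that $\mathcal{G}$ is strongly connected and that, for every edge $(i,l)$ and every $T$, agent $a_i$ eventually merges the records that $a_l$ stored at some time after $T$. Then the final records again satisfy $r^i_j\succeq r^l_j$ on every edge, and Theorem 1 follows as before. Proposition 1 is not claimed in this setting.

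## VI. EXAMPLE

In the dispatch problem of [8], the agents are mobile sensors, the objects are failed static sensors, and $-Q_{i,j}$ is the distance from $a_i$ to $b_j$. By the triangle inequality, $C$ is at most the largest distance $R$ between two failed sensors. On a strongly connected digraph of diameter $D$, the dispatch is therefore settled in $O(Dn(1+R/\epsilon))$ rounds, wherever the mobile sensors start.

The classical price war (see [9] for $n=3$) shows that Proposition 1 has the right order on complete graphs when $n\ge3$ and $C\ge\epsilon$. Let all mobile sensors start at one point. Place the *near* sensors $b_1,\ldots,b_{n-1}$ at distance $d$ from it, and $b_n$ at distance $d+C$. On a complete graph, all agents have the same merged prices $\beta[t]$. They also have the same benefits, so all bids in a round offer the same price for the same object.

We claim that the near prices always differ by at most $\epsilon$. This holds initially. If it holds when a near sensor $b_j$ receives an offer $q$, then for every other near sensor $b_k$, (3) gives

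$$\beta_k\le\beta_j+\epsilon\le q\le\beta_k+\epsilon\le\beta_j+2\epsilon.$$

This proves the claim, and shows that the sum of the near prices grows by at most $2\epsilon$ per round.

At convergence $p_n\ge\epsilon$. Applying (5) to the agent assigned to $b_n$ gives $p_k\ge C+p_n-\epsilon\ge C$ for all $k<n$. Hence at least $(n-1)C/(2\epsilon)$ rounds are needed, while Proposition 1 allows $2n(\lfloor C/\epsilon\rfloor+1)+1$.

## VII. CONCLUSIONS AND FUTURE WORK

We reproved the convergence and near-optimality of the auction-based consensus protocol on strongly connected digraphs, using only the bidding rule and the facts that records never decrease and come from bids. Disagreement among the agents during the auction is handled by a single count of leading bids. The same argument gives convergence in $O(Dn(1+C/\epsilon))$ synchronous rounds on a fixed digraph of diameter $D$. We have shown this order to be sharp only for complete graphs with $n\ge3$ and $C\ge\epsilon$, and we leave its sharpness for large diameters open.
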